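\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\by}{\bm y}
\newcommand{\br}{\bm r}
\newcommand{\bv}{\bm v}
\newcommand{\Nb}{\mathcal N}
\newcommand{\head}[1]{\smallskip\noindent{\bfseries\slshape #1}}

\begin{document}

\title{Bethe Utility Maximization for CSMA: Linear Convergence and the Exact Threshold for Proportional Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yun, Shin and Yi proposed to choose CSMA intensities by maximizing the Bethe entropy plus $\beta$ times the total $\alpha$-fair utility. For $n$ links and interference degree at most $d$, they proved an $O(n\log T/\sqrt T)$ gap in this objective after $T$ iterations, provided that $\beta>2d/\alpha$. For every $0<\alpha\le1$ and $d\ge6$, we find the critical weight $\beta_c(d,\alpha)$ at which the problem becomes tractable. For $\beta>\beta_c$, a distributed algorithm in which each link solves one scalar equation per iteration has gap $O(ne^{-cT})$ to the global optimum, even where the objective is not concave. The constants depend only on $\alpha,\beta,d$. For $\beta<\beta_c$, approximating the optimum within $\varepsilon n$ is NP-hard for some $\varepsilon>0$. Under proportional fairness ($\alpha=1$), the threshold is $\log d-\log\log d-2+o(1)$, in place of $2d$, and every $\beta>0$ is tractable when $d\le5$. For $\alpha>1$, we prove linear convergence above a weight that does not depend on the degree. These results concern the Bethe problem and do not bound the error of the Bethe approximation itself.
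\end{abstract}

\section{Introduction}

\subsection{Motivation}

Under CSMA (Carrier Sense Multiple Access), each wireless link is controlled by a single number, its transmission intensity. Suitable intensities bring the network arbitrarily close to its maximum utility \cite{JW}. Learning them from observed service rates, however, involves a Markov chain that may mix exponentially slowly. Yun, Shin and Yi \cite{YSY} avoided this chain by means of the Bethe approximation \cite{YFW}. Their algorithm, {\bf BUM}, maximizes an explicit function
\[
K_B=\beta\cdot(\text{total $\alpha$-fair utility})+(\text{Bethe entropy})
\]
of the target service rates, and converts the result to intensities in closed form.

The convergence theorem for {\bf BUM} has two limitations. Its rate, $O(n\log T/\sqrt T)$ for $n$ links, is sublinear. It also requires $\beta>2d/\alpha$, where $d$ is the maximum degree of the interference graph. The second limitation matters because every optimal intensity is at least $\beta$, so a link that wins the channel holds it for a mean time of at least $e^\beta$. Under proportional fairness the theorem therefore covers only holding times above $e^{2d}$. The simulations in \cite{YSY} use $\alpha=\beta=1$, which is outside this range.

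\subsection{Goal and Background}

We ask for which $\beta$ the function $K_B$ can be maximized efficiently on all graphs of degree at most $d$, and how fast this can be done by local message passing.

The hypothesis in \cite{YSY} serves to make $K_B$ concave. That route cannot remove the linear dependence on $d$: we show that concavity on all such graphs holds exactly when $\beta\ge(d-2)/(\alpha2^\alpha)$. A better guide is the hard-core model, which is the stationary law of CSMA. Its partition function can be approximated efficiently below the uniqueness threshold of the $d$-regular tree \cite{Weitz}, and not above it unless $\mathrm{NP}=\mathrm{RP}$ \cite{Sly,SS,GSV}. Those theorems do not decide our question, because they treat fixed intensities. Here a link raises its intensity when its rate falls. In fact, for $d\ge6$ the optimal intensities always exceed the hard-core threshold, so tractability has to come from this feedback.

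\subsection{Contribution}

First, we give a distributed algorithm, {\bf SBA}, that needs no step size and no projection. For $\alpha\le1$ and $d\ge6$, it converges linearly to the global maximum of $K_B$ whenever $\beta$ exceeds an explicit weight $\beta_c(d,\alpha)$ (Theorem~\ref{thm:conv}). For $\alpha=1$ this weight grows like $\log d$. For $\alpha>1$, the condition $\beta>e^{-\alpha-1}/(\alpha(\alpha-1))$ suffices at every degree. The theorem contains the whole parameter range of \cite{YSY}. Its proof rests on the following property.
\begin{itemize}
\item[($\dagger$)] Under the hypotheses of Theorem~\ref{thm:conv}, the Hessian of $K_B$ is uniformly negative definite wherever all partial derivatives of $K_B$ are nonnegative.
\end{itemize}
We obtain ($\dagger$) from a one-parameter family of sum-of-squares identities for the Hessian. The right member of the family loses nothing at $\beta_c$, even on irregular graphs.

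Second, for $d\ge6$ and $\beta<\beta_c(d,\alpha)$, we prove that $\max K_B$ is NP-hard to approximate within $\varepsilon n$ for some $\varepsilon>0$ (Theorem~\ref{thm:hard}). Here we use a complementary property.
\begin{itemize}
\item[($\ddagger$)] Below $\beta_c$, a $d$-regular bipartite graph has two optimal allocations that favor opposite sides.
\end{itemize}
The two theorems meet at $\beta_c$ for all $\alpha\le1$ and $d\ge6$, and also for $\alpha>1$ when the explicit inequality \eqref{eq:H} holds.

\smallskip
Other Bethe-type methods for CSMA include the belief propagation schemes of Kai and Liew \cite{KL}, the local algorithms of Swamy, Ganti and Jagannathan for the SINR model \cite{SGJ}, and the region-based approximations of \cite{SBGJ,VH}. To our knowledge, this literature improves neither the range of $\beta$ nor the rate of \cite{YSY} for maximizing $K_B$. For the Bethe free energy with fixed fields, Shin \cite{Shin} computes approximate stationary points, and Koehler \cite{Koehler} proves dimension-free convergence to the global optimum for ferromagnets.

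We borrow several ideas. Watanabe and Fukumizu \cite{WF} deduce uniqueness from the Bethe Hessian at stationary points, and Koehler \cite{Koehler} uses concavity of the mean-field objective on a region defined by the coordinatewise order. The surrogate behind {\bf SBA} is De Pierro's convexity device \cite{DP}, and the passage from an error bound to a linear rate follows Luo and Tseng \cite{LT}. Encoding cuts in the phases of bipartite gadgets is the approach of Sly \cite{Sly}.

\section{Model and Problem Description}

\subsection{Model}

\head{Network and CSMA.}
The $n$ links are the vertices of a simple interference graph $G=(V,E)$. Link $i$ has neighborhood $\Nb(i)$ and degree $d(i)\le d$, where $d\ge3$. Given intensities $\br=[r_i]$, CSMA schedules an independent set $I$ with stationary probability proportional to $\exp(\sum_{i\in I}r_i)$. A link with service rate $y$ has utility $U(y)=y^{1-\alpha}/(1-\alpha)$, or $U(y)=\log y$ if $\alpha=1$. Throughout, $\alpha,\beta>0$, logarithms are natural, and $\|\cdot\|$ is the Euclidean norm.

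\head{Bethe entropy.}
For target rates $\by=[y_i]$, put $z_{ij}=1-y_i-y_j$. On the polytope $D_B=\{\by\in[0,1]^V: z_{ij}\ge0\ \text{for all }(i,j)\in E\}$, the Bethe entropy is
\[
H_B(\by)=\sum_{i\in V}\big[(d(i)-1)(1-y_i)\log(1-y_i)-y_i\log y_i\big]-\sum_{(i,j)\in E}z_{ij}\log z_{ij}.
\]

\subsection{Problem Description}

The Bethe utility maximization problem of \cite{YSY} is
\begin{equation}\label{eq:prob}
\max_{\by\in D_B}\ K_B(\by)=\beta\sum_{i\in V}U(y_i)+H_B(\by).
\end{equation}
The objective is continuous with values in $[-\infty,\infty)$. An interior point $\by$ is implemented with the intensities
\begin{equation}\label{eq:r}
r_i(\by)=\log\frac{y_i(1-y_i)^{d(i)-1}}{\prod_{j\in\Nb(i)}z_{ij}}.
\end{equation}
We want to solve \eqref{eq:prob} with each link broadcasting one number to its neighbors per iteration.

\section{Utility Maximization}

\subsection{Preliminaries: The Critical Weight}

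For $x>0$ define
\[
\phi(x)=\beta(1+1/x)^\alpha-\log x,\qquad \rho(x)=\alpha\beta(1+1/x)^\alpha,\qquad \psi(x)=\rho(x)+1+x.
\]
Then
\begin{equation}\label{eq:der}
\phi'(x)=-\frac{\psi(x)}{x(1+x)},\qquad \rho'(x)=-\frac{\alpha\rho(x)}{x(1+x)}.
\end{equation}
Hence $\phi$ decreases from $+\infty$ to $-\infty$, $\psi$ is convex, and $\psi(x)/x$ is strictly decreasing. At an interior point of $D_B$, write
\[
x_i=\frac{y_i}{1-y_i},\qquad p_{ij}=\frac{y_j}{1-y_i},\qquad h_{ij}=-\log(1-p_{ij})=\log\frac{1-y_i}{z_{ij}}.
\]
Differentiation gives
\begin{equation}\label{eq:grad}
\partial_iK_B=\phi(x_i)-\sum_{j\in\Nb(i)}h_{ij},\qquad
-\partial_{ii}K_B=\frac{\psi(x_i)}{y_i}+\sum_{j\in\Nb(i)}\frac{p_{ij}}{z_{ij}}\ge4.
\end{equation}
The mixed derivative $\partial_{ij}K_B$ equals $-1/z_{ij}$ on edges and zero otherwise.

Let $p=p(\beta)>1/(d-1)$ be the unique solution of $\psi(p)=dp$. Equivalently,
\begin{equation}\label{eq:p}
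\beta=\frac{(d-1)p-1}{\alpha}\Big(\frac p{1+p}\Big)^\alpha,
\end{equation}
so $p$ increases with $\beta$. For $0<u<1$ put
\[
\ell(u)=\log u-d\log(1-u),\qquad \Delta(u)=\ell(u)-\frac{(d-1)u-1}{\alpha}.
\]
When $p<1$, we have
\begin{equation}\label{eq:Delta}
\Delta(p)=-d\log(1-p)-\phi(p).
\end{equation}

\begin{definition}[Critical Weight]
For $d\ge6$, let $p_c$ be the zero of $\Delta$ in $(1/(d-1),1)$. For $d\le5$ and $\alpha\ge1$, let $p_c=1/(d-1)$. The critical weight $\beta_c(d,\alpha)$ is the right side of \eqref{eq:p} at $p=p_c$. In particular, it is zero in the second case.
\end{definition}

\begin{lemma}\label{lem:crit}
In both cases $p_c$ is well defined, $\Delta<0$ on $(1/(d-1),p_c)$, and $\Delta>0$ on $(p_c,1)$. As $d\to\infty$,
\[
\beta_c(d,1)=\log d-\log\log d-2+o(1),
\]
and $\beta_c(d,\alpha)=\Theta(d)$ for each fixed $\alpha<1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:crit}.
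\end{IEEEproof}

For $\alpha>1$ we also use the degree-free weight
\begin{equation}\label{eq:binf}
\beta_\infty(\alpha)=\sup_{0<x<2}\Big(\frac x{1+x}\Big)^\alpha\frac{(1-x/2)\log(1/x)-1-x}{\alpha-1+x/2}
\ \le\ \sup_{0<x<1}\frac{x^\alpha(\log(1/x)-1)}{\alpha-1}=\frac{e^{-\alpha-1}}{\alpha(\alpha-1)}.
\end{equation}

\subsection{SBA: Algorithm using a Separable Lower Bound}

In each iteration, every link maximizes its own term of a separable lower bound on $K_B$.

\vspace{0.15in}\hrule\vspace{0.05in}
\noindent\textbf{Separable Bethe Ascent: SBA}
\vspace{0.05in}\hrule\vspace{0.05in}
\begin{itemize}
\item[$\circ$] Start at any interior point $\by(0)$ of $D_B$, for example $y_i(0)=1/4$.
\item[$\circ$] At iteration $t$, link $i$ receives $y_j(t)$ from its neighbors and uses the intensity $r_i(\by(t))$ of \eqref{eq:r}.
\item[$\circ$] It then sets $y_i(t+1)$ to the unique root $a\in(0,1)$ of
\begin{equation}\label{eq:sba}
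\phi\Big(\frac a{1-a}\Big)+\sum_{j\in\Nb(i)}\log\frac{1-2a+y_i(t)-y_j(t)}{1-a}=0.
\end{equation}
\end{itemize}
\hrule\vspace{0.15in}

The left side of \eqref{eq:sba} is strictly decreasing where it is defined, so the root can be located by bisection. We analyze the exact update.

\head{Performance guarantee.}
Our main result is the following.

\begin{theorem}\label{thm:conv}
Suppose that one of the following conditions holds.
\begin{itemize}
\item[(a)] We have $d\ge6$ or $\alpha\ge1$, the weight satisfies $\beta>\beta_c(d,\alpha)$, and
\begin{equation}\label{eq:H}
(\alpha-1)\big((d-1)p_c-1\big)<(1+p_c)^2.
\end{equation}
Inequality \eqref{eq:H} is automatic if $\alpha\le1$ or $d\le5$.
\item[(b)] $\alpha>1$ and $\beta>\beta_\infty(\alpha)$.
\item[(c)] $\beta\ge(d-2)/(\alpha2^\alpha)$.
\end{itemize}
Then on every graph of degree at most $d$, $K_B$ has exactly one stationary point $\by^*$, which is its unique maximizer. There are $C,c>0$, depending only on $\alpha,\beta,d$, such that {\bf SBA} satisfies, for all $t\ge2$,
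\[
K_B(\by^*)-K_B(\by(t))+\|\by(t)-\by^*\|^2+\|\br(\by(t))-\br(\by^*)\|^2\le Cne^{-ct}.
\]
\end{theorem}

The proof is in Section~\ref{sec:conv}. The next theorem, proved in Section~\ref{sec:hard}, shows that no polynomial-time algorithm can go below $\beta_c$ unless $\mathrm P=\mathrm{NP}$.

\begin{theorem}\label{thm:hard}
Fix $d\ge6$, $\alpha>0$ and $0<\beta<\beta_c(d,\alpha)$. There is $\varepsilon>0$ such that it is NP-hard to approximate $\max_{D_B}K_B$ within additive error $\varepsilon n$ on $d$-regular graphs.
\end{theorem}

\subsection{Comparison with Prior Approach}

For $\beta>2d/\alpha$, the theorem of \cite{YSY} bounds a weighted time average of the objective gap by $O(n\log T/\sqrt T)$. It thus guarantees a gap of $\varepsilon n$ after $\widetilde O(\varepsilon^{-2})$ iterations. Theorem~\ref{thm:conv} gives this gap at the last iterate after $O(\log(1/\varepsilon))$ iterations. After $O(\log(n/\varepsilon))$ iterations, every target rate and every intensity is within $\varepsilon$ of its limit. Both results hide constants that depend on $\alpha,\beta,d$, and we have not optimized ours.

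The following proposition marks the limit of any argument based on concavity of $K_B$. For $\alpha=1$, such an argument stops at $(d-2)/2$, while $\beta_c\sim\log d$.

\begin{proposition}\label{prop:conc}
$K_B$ is concave on every graph of degree at most $d$ if and only if $\beta\ge(d-2)/(\alpha2^\alpha)$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:easy}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:conv}

\head{Overview of the proof.}
We use four lemmas. The first holds for all parameters and says that {\bf SBA} is an ascent method that stays away from the boundary. Let
\[
D_\delta=\{\by\in[\delta,1-\delta]^V: z_{ij}\ge\delta\text{ for all }(i,j)\in E\}.
\]

\begin{lemma}\label{lem:asc}
The iterates of {\bf SBA} are well defined and interior. There is $\delta=\delta(\alpha,\beta,d)>0$ such that:
\begin{itemize}
\item[(i)] $K_B(\by(t))-K_B(\by(t-1))\ge2\|\by(t)-\by(t-1)\|^2$ for $t\ge1$;
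\item[(ii)] $\by(t)\in D_\delta$ and $\|\nabla K_B(\by(t))\|\le(2d/\delta)\|\by(t)-\by(t-1)\|$ for $t\ge2$;
\item[(iii)] $K_B$ attains its maximum, and all maximizers lie in $D_\delta$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:asc}.
\end{IEEEproof}

The second lemma splits the Hessian into vertex terms and squares. For $\lambda>-1$ and $h\ge0$, define
\[
g_\lambda(h)=\frac{u}{1+\lambda u},\qquad u=1-e^{-h}.
\]
This function increases from $0$ toward $1/(1+\lambda)$, and
\begin{equation}\label{eq:g}
g_\lambda'=\frac{1-u}{(1+\lambda u)^2}=(1-\lambda g_\lambda)\big(1-(1+\lambda)g_\lambda\big).
\end{equation}
The $u$-derivative of the middle expression has the sign of $-1-\lambda(2-u)$. So $g_\lambda$ is concave and $1$-Lipschitz when $\lambda\ge-1/2$.

\begin{lemma}\label{lem:sos}
Let $\lambda>-1$ and $g_{ij}=g_\lambda(h_{ij})=p_{ij}/(1+\lambda p_{ij})$. At every interior point and for every $\bm\xi\in\mathbb R^V$,
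\begin{equation}\label{eq:sos}
-\bm\xi^{T}\nabla^2K_B\,\bm\xi=\sum_{i\in V}\frac{\xi_i^2}{y_i}\Big[\psi(x_i)-(1+\lambda x_i)\sum_{j\in\Nb(i)}g_{ij}\Big]+\sum_{(i,j)\in E}\frac{(g_{ij}\xi_i+g_{ji}\xi_j)^2}{z_{ij}\,g_{ij}\,g_{ji}}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The cross terms agree. Since $y_ip_{ij}=x_iy_j$ and $x_i(y_j+z_{ij})=y_i$,
\[
y_i(1+\lambda p_{ij})+z_{ij}(1+\lambda x_i)=1-y_j+\lambda y_i=y_i/g_{ji}.
\]
Multiplying by $g_{ij}/(y_iz_{ij})$ gives
\[
\frac{p_{ij}}{z_{ij}}+\frac{(1+\lambda x_i)g_{ij}}{y_i}=\frac{g_{ij}}{z_{ij}g_{ji}}.
\]
By \eqref{eq:grad}, the diagonal terms agree as well.
\end{IEEEproof}

The third lemma is a scalar inequality that controls the brackets in \eqref{eq:sos}. The threshold enters here.

\begin{lemma}\label{lem:scalar}
Under the hypotheses of Theorem~\ref{thm:conv}, there is $\lambda\ge-1/2$ such that
\begin{equation}\label{eq:scalar}
\psi(x)>(1+\lambda x)\,d\,g_\lambda\big(\phi(x)_+/d\big)\qquad\text{for all }x>0,
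\end{equation}
where $b_+=\max\{b,0\}$.
\end{lemma}
\begin{IEEEproof}
Conditions (b) and (c) are treated in Appendix~\ref{app:easy}, and condition (a) in Appendix~\ref{app:main}.
\end{IEEEproof}

The last lemma proves ($\dagger$) and turns it into an error bound on all of $D_\delta$, including the points where concavity fails.

\begin{lemma}\label{lem:eb}
If \eqref{eq:scalar} holds for some $\lambda\ge-1/2$, then $K_B$ has a unique stationary point $\by^*$. Moreover, there is $C_1=C_1(\alpha,\beta,d)$ such that $\|\by-\by^*\|\le C_1\|\nabla K_B(\by)\|$ for all $\by\in D_\delta$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:eb}.
\end{IEEEproof}

\head{Completing the proof of Theorem~\ref{thm:conv}.}
By Lemma~\ref{lem:asc}(iii), every maximizer is stationary. By Lemmas~\ref{lem:scalar} and \ref{lem:eb}, it equals $\by^*$. On the convex set $D_\delta$, the Hessian of $K_B$ and the Jacobian of $\br$ have bounded entries, with at most $d+1$ nonzero entries in each row and column. Their operator norms are therefore at most some $\Lambda=\Lambda(\alpha,\beta,d)$.

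Put $e_t=K_B(\by^*)-K_B(\by(t))$ and $C_2=2(C_1d/\delta)^2$. For $t\ge2$, Taylor's theorem and Lemmas~\ref{lem:asc} and \ref{lem:eb} give
\[
e_t\le\frac\Lambda2\|\by(t)-\by^*\|^2,\qquad \|\by(t)-\by^*\|^2\le C_2(e_{t-1}-e_t).
\]
Hence $e_t\le\frac{\Lambda C_2}{2+\Lambda C_2}e_{t-1}$. Since $\|\by(2)-\by^*\|^2\le n$, both $e_t$ and $\|\by(t)-\by^*\|^2$ are $O(ne^{-ct})$. The bound on the intensities follows because $\br$ is $\Lambda$-Lipschitz on $D_\delta$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:hard}}\label{sec:hard}

\head{Overview of the proof.}
For a graph $H$, let $u(H)$ be the minimum number of uncut edges over all bipartitions of its vertices. There is $\varepsilon_0>0$ such that approximating $u(H)$ within $\varepsilon_0N$ is NP-hard on $3$-regular graphs with $N$ vertices \cite{BK}. We first prove ($\ddagger$). We then take a nearly cheapest gadget containing both optimal patterns, and use it to charge almost the same cost for every uncut edge.

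\head{Two optimal patterns.}
On a $d$-regular graph, $K_B(\by)=\sum_{(i,j)\in E}k(y_i,y_j)$, where
\[
k(a,b)=\frac{f(a)+f(b)}d-(1-a-b)\log(1-a-b),\qquad a,b\ge0,\ a+b\le1,
\]
and $f(a)=\beta U(a)-a\log a+(d-1)(1-a)\log(1-a)$. Let $k^*=\max k$. A maximizer $(a,b)$, placed on the two sides of $K_{d,d}$, maximizes $K_B$ on that graph. By Lemma~\ref{lem:asc}(iii), the maximizers of $k$ form a compact subset of the open triangle.

None of them has $a=b$. Otherwise $x=a/(1-a)<1$ would satisfy $\phi(x)+d\log(1-x)=0$. The left side is decreasing in $x$, and by \eqref{eq:Delta} and Lemma~\ref{lem:crit} it equals $-\Delta(p)>0$ at $p$. Thus $x>p$ and $\psi(x)<dx$. Now apply \eqref{eq:sos} with $\lambda=0$ and $\xi_i=\pm1$ on the two sides. It gives $\bm\xi^T\nabla^2K_B\,\bm\xi>0$, which is impossible at a maximum.

Choose a maximizer $(a_+,a_-)$ with $a_+-a_->0$ as small as possible. The only maximizers in $[a_-,a_+]^2$ are then $(a_+,a_-)$ and $(a_-,a_+)$.

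We may restrict all rates to $[a_-,a_+]$. Indeed, write $\vee$ and $\wedge$ for maximum and minimum. For feasible pairs $(a,b)$ and $(a',b')$, concavity of $-(1-s)\log(1-s)$ gives
\[
k(a\wedge a',b\vee b')+k(a\vee a',b\wedge b')\ge k(a,b)+k(a',b'),
\]
and both new pairs are feasible. If $(a',b')$ is a maximizer, each new pair is at least as good as $(a,b)$. Using $(a_+,a_-)$ and then $(a_-,a_+)$ shows that clipping both coordinates to $[a_-,a_+]$ preserves feasibility and does not decrease $k$.

Call a point of $D_B\cap[a_-,a_+]^V$ a \emph{labeling}. Give an edge the \emph{cost} $k^*-k(y_i,y_j)$, which lies in a bounded interval $[0,c_{\max}]$. The minimum total cost of a labeling is $|E|k^*-\max K_B$.

\head{Phases, walls and splices.}
Let $0<2\eta<\min\{a_+-a_-,\,1-a_+-a_-\}$. A directed edge $(i,j)$ has \emph{phase} $\sigma\in\{+,-\}$ if $|y_i-a_\sigma|\le\eta$ and $|y_j-a_{-\sigma}|\le\eta$. Reversing an edge flips its phase. By continuity and compactness, edges with a phase cost at most some $\omega(\eta)$, which tends to zero with $\eta$. Edges without a phase cost at least some $\kappa(\eta)>0$.

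Direct the edges of bipartite graphs from left to right. Adjacent edges then cannot have opposite phases. The \emph{pure} labeling of phase $\sigma$ puts $a_\sigma$ on the left and $a_{-\sigma}$ on the right, and has cost zero.

A \emph{wall} is a labeled connected $d$-regular bipartite graph with an edge of each phase. Walls exist: in $K_{d+1,d+1}$ minus a perfect matching, label both ends of one missing edge $a_+$ and all other vertices $a_-$. Let $\gamma(\eta)$ be the infimum of the costs of walls. By connectivity, $\gamma(\eta)\ge\kappa(\eta)>0$. Also, $\gamma(\eta)$ does not decrease as $\eta$ decreases. Given $\zeta>0$, we can therefore fix $\eta$ with $\omega\le\zeta\gamma$. Fix also a wall $W$ of cost at most $(1+\zeta)\gamma$, with edges $e_+$ and $e_-$ of the two phases.

To \emph{splice} directed edges $(i,j)$ and $(i',j')$ of disjoint graphs is to replace them by $(i,j')$ and $(i',j)$. Since $d$-regular bipartite graphs have no bridges, splicing two connected ones gives another. If the two edges have the same phase, so do the new edges. In that case feasibility is preserved and the cost grows by at most $2\omega$. The same is true for undoing a splice whose two edges have the same phase.

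\head{The reduction.}
Let $H$ be $3$-regular with $N$ vertices. For each vertex take a \emph{hub}, which is a copy of $K_{d,d}$. For each edge $vv'$ of $H$, splice the following pieces in series, using disjoint edges within each piece:
\begin{enumerate}
\item the hub of $v$;
\item a copy of $W$, entered at $e_+$ and left at $e_-$;
\item a copy of $W$, entered at $e_-$ and left at $e_+$;
\item a \emph{row} of $L$ copies of $K_{d,d}$, where $L>1+8dc_{\max}/\kappa$ is fixed;
\item the hub of $v'$, whose spliced edge is reversed.
\end{enumerate}
The resulting graph is simple and $d$-regular. It has $n=C_0N$ vertices, with $C_0$ independent of $H$. Let $c^*$ be its minimum cost.

For an upper bound, take an optimal bipartition $[\sigma_v]$ of $H$ and give hub $v$ the pure labeling of phase $\sigma_v$. The chain for $vv'$ should begin in phase $\sigma_v$ and end in phase $-\sigma_{v'}$. For a cut edge, a pure labeling does this at no cost. For an uncut edge, use the wall labeling on the appropriate copy of $W$ and pure labelings elsewhere. This costs at most $(1+\zeta)\gamma+4\omega$. Thus
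\begin{equation}\label{eq:up}
c^*\le(1+5\zeta)\gamma\,u(H).
\end{equation}

For a lower bound, take an optimal labeling. The edges meeting any one row cost at most $4dc_{\max}$ in total. Otherwise we could improve the labeling by making the row pure and then labeling its four vertices with outside neighbors $a_-$. Each edge meets at most two copies in the row. By the choice of $L$, some copy other than the last therefore meets only edges that have a phase. Since $K_{d,d}$ minus two disjoint edges is connected, the two edges from this copy to the next have the same phase. Undo that splice in every row. The total cost grows by at most $3N\omega$.

The graph now consists of $N$ connected $d$-regular bipartite components, one per hub, each with three restored edges. Orient each component according to its hub. Because of the reversal in item 5, the two restored edges belonging to an edge of $H$ have opposite phases. Assign to $v$ the majority phase of its three restored edges. Every uncut edge of $H$ then has a restored edge that is in the minority in its component. A component has at most one such edge, and it is a wall if it has one. So at least $u(H)$ components are walls, and
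\begin{equation}\label{eq:low}
c^*\ge\gamma\,u(H)-3\zeta\gamma N.
\end{equation}

By \eqref{eq:up} and \eqref{eq:low}, $|c^*/\gamma-u(H)|\le8\zeta N$. Take $\zeta=\varepsilon_0/16$ and $\varepsilon=\gamma\varepsilon_0/(4C_0)$. An estimate of $\max K_B$ within $\varepsilon n$ then gives $u(H)$ within $3\varepsilon_0N/4$. The remaining margin lets us replace the constants $k^*$ and $\gamma$ by fixed rational approximations. \hfill$\blacksquare$

\section{Numerical Values}

Table~\ref{tab} compares three requirements on $\beta$ under proportional fairness. The rounded values in this section are illustrations and are not used in the proofs.

\begin{table}[h]
\centering
\caption{Requirements on $\beta$ for $\alpha=1$}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Degree bound $d$&5&6&10&100&1000\\\hline\hline
Condition of \cite{YSY}, $2d$&10&12&20&200&2000\\\hline
Concavity, $(d-2)/2$&1.5&2&4&49&499\\\hline
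Critical weight $\beta_c(d,1)$&0&0.036&0.18&1.35&3.17\\\hline
\end{tabular}
\end{table}

\head{The choice $\alpha=\beta=1$.}
At $d=49$ these parameters give $p=1/6$ and $\Delta(p)=49\log(6/5)-\log6-7>0$. So Theorem~\ref{thm:conv} covers the parameters simulated in \cite{YSY} on all graphs of degree at most $49$.

\head{The choice $\alpha=2$.}
Here $\beta_c(17,2)\approx0.00963$ and $\beta_\infty(2)\approx0.00971$. For every degree bound $d\ge17$, our two theorems leave only the interval between these numbers undecided. The condition of \cite{YSY} is $\beta>d$.

\section{Conclusions}

For $\alpha\le1$ and $d\ge6$, Bethe utility maximization passes at $\beta_c(d,\alpha)$ from NP-hardness to linear convergence of a local algorithm. Under proportional fairness this happens at a weight of order $\log d$, far below the weight needed for concavity. We have not settled the critical point itself. Nor have we found the exact threshold for $\alpha<1$ with $d\le5$, or for $\alpha>1$ when \eqref{eq:H} fails. As in \cite{YSY}, the true service rates on a graph with cycles may differ from the targets $\by^*$, and our results do not bound this difference.

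\appendices

\section{Proof of Lemma~\ref{lem:crit}}\label{app:crit}

Put $u_0=1/(d-1)$. For $d=3,4,5$, the number $e^{\Delta(u_0)}$ equals $4$, $27/16$ and $256/243$, respectively. If $\alpha\ge1$, then $\Delta'>d-(d-1)/\alpha>0$. This settles $d\le5$.

Let $d\ge6$, $s=\sqrt d$ and $\Gamma(u)=\ell(u)-(u-u_0)\ell'(u)$. Since $\Gamma'=-(u-u_0)\ell''$, the maximum of $\Gamma$ on $[u_0,1)$ is at $u=1/(1+s)$. Its value is
\[
-\log(1+s)+s^2\log(1+1/s)-s+\frac2{s-1}\le-\log(1+s)-\frac12+\frac1{3s}+\frac2{s-1}.
\]
The right side decreases in $s$ and is below $-0.2$ at $s=\sqrt6$. So $\Gamma<0$, and in particular $\ell(u_0)<0$. It follows that $\ell(u)/(u-u_0)$ increases strictly from $-\infty$ to $+\infty$ on $(u_0,1)$. It crosses $(d-1)/\alpha$ exactly once, which gives the stated signs of $\Delta$.

For $\alpha=1$, the equation $\Delta(p_c)=0$ reads
\[
d\big(-\log(1-p_c)-p_c\big)=\log(1/p_c)-1-p_c.
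\]
Hence $p_c\to0$ and $dp_c^2=2\log(1/p_c)-2+o(1)$. Taking logarithms gives $2\log(1/p_c)=\log d-\log\log d+o(1)$. Finally, $\beta_c=dp_c^2/(1+p_c)-p_c=dp_c^2+o(1)$.

For fixed $\alpha<1$, we have $\Delta(u)/d\to-\log(1-u)-u/\alpha$. This limit changes sign exactly once in $(0,1)$, and $p_c$ converges to its zero. Then \eqref{eq:p} gives $\beta_c=\Theta(d)$. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:asc}}\label{app:asc}

Write $K_B(\by)=\sum_if_i(y_i)+\sum_{(i,j)\in E}\chi(y_i+y_j)$, where $\chi(s)=-(1-s)\log(1-s)$ is concave. For an interior point $\by$, define
\[
Q_i(a)=f_i(a)+\frac12\sum_{j\in\Nb(i)}\chi(2a-y_i+y_j),\qquad w_{ij}(a)=1-2a+y_i-y_j.
\]
The domain of $Q_i$ is the interval of $a\in(0,1)$ on which all $w_{ij}(a)>0$. It contains $y_i$. The derivative $Q_i'$ is the left side of \eqref{eq:sba}, and it runs from $+\infty$ to $-\infty$. Since $w_{ij}(a)<2(1-a)$,
\[
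Q_i''(a)\le-\frac1{a(1-a)}+\sum_{j\in\Nb(i)}\Big(\frac1{1-a}-\frac2{w_{ij}(a)}\Big)\le-4.
\]
So the root $y_i^+$ exists and is unique. Put $w_{ij}=w_{ij}(y_i^+)$. Then $z_{ij}^+=(w_{ij}+w_{ji})/2>0$, so $\by^+$ is interior. Concavity of $\chi$ gives
\[
K_B(\by^+)\ge\sum_iQ_i(y_i^+)\ge\sum_iQ_i(y_i)+2\|\by^+-\by\|^2=K_B(\by)+2\|\by^+-\by\|^2,
\]
which is (i).

The update equation says that $\phi(x_i^+)=\sum_j\log((1-y_i^+)/w_{ij})$, and every summand exceeds $-\log2$. We draw three consequences, with positive constants that depend only on $\alpha,\beta,d$.
\begin{itemize}
\item[$\circ$] Since $\phi(x_i^+)\ge-d\log2$, all coordinates are at most $1-\delta_1$ after one iteration.
\item[$\circ$] In later iterations, either $y_i^+\ge\delta_1/4$, or all $w_{ij}\ge\delta_1/2$ and so $\phi(x_i^+)\le d\log(2/\delta_1)$. In both cases $y_i^+\ge\delta_2$.
\item[$\circ$] Then $\phi(x_i^+)$ is bounded above, hence so is every summand. Thus $w_{ij}\ge\delta_3$ and $z_{ij}^+\ge\delta_3$.
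\end{itemize}
Let $\delta=\min\{\delta_1,\delta_2,\delta_3\}$. Subtracting the update equation from \eqref{eq:grad} gives
\[
|\partial_iK_B(\by^+)|=\Big|\sum_{j\in\Nb(i)}\log\frac{z_{ij}^+}{w_{ij}}\Big|\le\frac1\delta\sum_{j\in\Nb(i)}\big(|y_i^+-y_i|+|y_j^+-y_j|\big),
\]
which proves (ii).

Running two iterations from any interior $\by$ shows that
\[
K_B(\by)\le\max_{D_\delta}K_B-\operatorname{dist}(\by,D_\delta)^2.
\]
By continuity this holds on all of $D_B$, and (iii) follows. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:conc}, and of Lemma~\ref{lem:scalar} under (b) or (c)}\label{app:easy}

Inequality \eqref{eq:scalar} is trivial where $\phi(x)\le0$ or $1+\lambda x\le0$.

\head{Condition (b).}
Take $\lambda=-1/2$. Since $g_\lambda(h)\le h$, it suffices that $\psi(x)>(1-x/2)\phi(x)$ for $0<x<2$. Solving this inequality for $\beta$ shows that it follows from $\beta>\beta_\infty(\alpha)$.

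\head{Condition (c) and concavity.}
At $\beta=(d-2)/(\alpha2^\alpha)$ we have $\psi(1)=d$ and $\psi'(1)=b:=1-\alpha(d-2)/2$. Put $\lambda=b/(d-b)>-1$. The function $\psi$ is convex in $x$ and increasing in $\beta$, so under (c),
\[
\psi(x)\ge d+b(x-1)=\frac{d(1+\lambda x)}{1+\lambda}.
\]
As $0\le g_\lambda<1/(1+\lambda)$, inequality \eqref{eq:scalar} holds, and every bracket in \eqref{eq:sos} is positive at every interior point. Thus $K_B$ is concave. If $\alpha\le2$, then $b\ge-d$, so $\lambda\ge-1/2$ as the lemma requires. If $\alpha>2$, then (c) implies (b) by \eqref{eq:binf}.

Conversely, suppose that (c) fails. Then $p<1$. On $K_{d,d}$, take all $x_i$ equal to some $x\in(p,1)$, so that $\psi(x)<dx$. With $\lambda=0$ and $\xi_i=\pm1$ on the two sides, the right side of \eqref{eq:sos} is negative. So $K_B$ is not concave. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:scalar} under (a)}\label{app:main}

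If $p\ge1$, then (c) holds. We may thus assume $p_c<p<1$, so that $\Delta(p)>0$.

\head{Choice of $\lambda$.}
A subscript $0$ denotes evaluation at $x=p$. Put $q=1-p$ and $\theta(x)=\rho(x)/\psi(x)$. The function $\theta$ is decreasing, and $\theta_0=1-(1+p)/(dp)$. Define
\[
m=\theta_0(\alpha+p),\qquad \lambda=\frac{1-m}{p(1+m)},\qquad X(x)=1+\lambda x,
\]
so that $X_0=2/(1+m)$.

It is enough to treat $m\le1+p$. To see this, note that $m\le1+p$ is equivalent to $(\alpha-1)((d-1)p-1)\le(1+p)^2$. If it fails, then $\alpha>1$. By \eqref{eq:H} and continuity, some $\beta_1\in(\beta_c,\beta)$ then has $m=1+p$, and its $\lambda$ lies in $(-1/2,0)$. Keep this $\lambda$ and raise $\beta_1$ to $\beta$. The left side of \eqref{eq:scalar} grows by $\alpha(\beta-\beta_1)(1+1/x)^\alpha$, and the right side by at most $(\beta-\beta_1)(1+1/x)^\alpha$. So \eqref{eq:scalar} for $\beta_1$ implies it for $\beta$.

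Assume from now on that $m\le1+p$. Then $\lambda\ge-1/(2+p)>-1/2$. Write $g=g_\lambda$, $\tilde\phi=\phi+\Delta(p)$ and $Y=\psi/X$. Since $\tilde\phi>\phi$ and $g$ is strictly increasing, it suffices to prove
\begin{equation}\label{eq:goal}
Y(x)\ge d\,g\big(\tilde\phi(x)/d\big)\qquad\text{whenever }X(x)>0\text{ and }\tilde\phi(x)\ge0.
\end{equation}
By \eqref{eq:Delta}, $\tilde\phi(p)=-d\log q$, so both sides equal $dp/X_0$ at $x=p$.

\head{Two tests.}
From \eqref{eq:der} we get $\psi'/\phi'=\theta(\alpha+x)-x$, and therefore
\begin{equation}\label{eq:S}
S:=\frac{Y'}{\phi'}=\frac{(\alpha+x)\theta X+(\lambda-1)x}{X^2},\qquad S_0=\frac q{X_0^2}=g'(-\log q).
\end{equation}
Say that a function \emph{has the right sign} on an interval if it is nonnegative at points below $p$ and nonpositive at points above $p$.

\emph{Test I.} Inequality \eqref{eq:goal} holds at $x$ if $S-S_0$ has the right sign between $p$ and $x$. Indeed, $\phi'<0$, so integration gives $Y(x)\ge Y_0+S_0(\phi(x)-\phi(p))$. By concavity of $g$, this is at least $dg(\tilde\phi(x)/d)$.

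\emph{Test II.} Let $\lambda>0$, and put
\[
E_1=X-\lambda\psi/d,\qquad E_2=X-(1+\lambda)\psi/d<E_1.
\]
Inequality \eqref{eq:goal} holds at $x$ if, between $p$ and $x$, $E_2$ is positive and $X^2S-E_1E_2$ has the right sign. Indeed, $E_2>0$ means $Y/d<1/(1+\lambda)$, so $M=dg^{-1}(Y/d)$ is defined. By \eqref{eq:g}, $M'/\phi'=X^2S/(E_1E_2)$. Since $M(p)=\tilde\phi(p)$, integration gives $M(x)\ge\tilde\phi(x)$. Note also that \eqref{eq:goal} is trivial where $E_2\le0$.

We distinguish three cases. They are exhaustive, and $\alpha<q$ implies $m<1$.

\head{Case 1: $1\le m\le1+p$.}
Here $\lambda\le0$. Let $\bar S$ be the expression \eqref{eq:S} with $\theta$ replaced by $\theta_0$. On the interval $\{X>0\}$, the difference $S-\bar S$ has the right sign, and
\[
X^2\bar S'=\theta_0(1-\alpha\lambda)-(1-\lambda)\frac{1-\lambda x}{X}\le\theta_0-1+|\lambda|(\alpha\theta_0-1).
\]
Now $\alpha\theta_0-1=m-1-p\theta_0\le p(1-\theta_0)$ and $p|\lambda|<1$, so $\bar S'<0$. Test I applies.

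\head{Case 2: $m<1$ and $\alpha\ge q$.}
Here $\lambda>0$ and $m\ge\theta_0$. We first show that
\begin{equation}\label{eq:two}
\theta X-\theta_0X_0\ \text{has the right sign},\qquad \alpha\theta_0X_0\ge qm.
\end{equation}
The second claim follows from $X_0\ge1$ and $\alpha\ge q(\alpha+p)$. The first says that $-F$ has the right sign, where
\[
F(x)=\frac1\theta-\frac X{\theta_0X_0}=1+\frac{x^\alpha(1+x)^{1-\alpha}}{\alpha\beta}-\frac{1+\lambda x}{\theta_0X_0},\qquad F(p)=0.
\]
If $\alpha>1$, then $F$ is convex. Also $F(0)<0$, because $\theta_0X_0=2\theta_0/(1+m)<1$. This gives the claim.

If $\alpha\le1$, put $y=x/(1+x)$. The derivative of $x^\alpha(1+x)^{1-\alpha}$ is $\alpha y^{\alpha-1}+(1-\alpha)y^\alpha$, which is at least $1$ by the weighted AM--GM inequality. Using $\alpha\beta=\theta_0dp\,y_0^\alpha$ and $1-m\le1-\theta_0=1/(dy_0)$, we find
\[
\frac{\alpha\beta\lambda}{\theta_0X_0}=\frac{d(1-m)}2y_0^\alpha\le\frac12y_0^{\alpha-1}\le\frac12(1+1/p)^p\le1.
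\]
The last step is Bernoulli's inequality. So $F'\ge0$, and \eqref{eq:two} is proved.

Let $J(x)=m+(1-m)x/p$. The affine function $(\alpha+x)\theta_0X_0+(\lambda-1)x$ equals $q=qJ(p)$ at $p$, and by \eqref{eq:two} it is at least $qJ(0)$ at $0$. Together with \eqref{eq:S} and \eqref{eq:two}, this shows that
\begin{equation}\label{eq:J}
X^2S-qJ\quad\text{has the right sign}.
\end{equation}

\emph{The side $x>p$.} Since $X/X_0=(1+J)/2$, we have $J\le(X/X_0)^2$. So \eqref{eq:J} gives $S\le S_0$, and Test I applies.

\emph{The side $x<p$.} We may assume $E_2(x)>0$. The function $E_2$ is concave and $E_2(p)=q$, so $E_2>0$ on $[x,p]$. From $\psi'(p)/d=(p-m)/(1+p)$ we get
\[
E_2'(p)=\frac{q(1+p-m)}{p(1+p)}\ge\frac{q(1-m)}p=qJ'.
\]
Hence $E_2\le qJ$ on $[x,p]$. Also $E_1\le1$ there, because $\psi(u)\ge du$ for $u\le p$. So $E_1E_2\le qJ\le X^2S$, and Test II applies. For this side we used only $\lambda>0$ and \eqref{eq:two} on $(0,p]$.

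\head{Case 3: $\alpha<q$.}
Here $\alpha<1$, so $d\ge6$. Also $m<\theta_0$ and $\lambda>0$. Put $P=(d-1)p$ and $B=\lambda P$.

\emph{Parameter bounds.} Define
\[
R_d(u)=\frac{(d-1)u-1}{1-u}-\log u+d\log(1-u),\qquad R_d'(u)=\frac{(d-1)u^2-1}{u(1-u)^2}.
\]
This function increases with $d$. In $u$, it decreases up to $1/\sqrt{d-1}$ and increases afterwards. The hypothesis $\Delta(p)>0$ says that $\alpha\ell(p)>P-1>0$. With $\alpha<q$, this gives $R_d(p)<0$. Direct evaluation gives
\[
R_{10}(1/3)>0.04,\qquad R_9(1/2)>0.45,\qquad R_6(0.24)>0.04,\qquad R_6(0.6)>0.01.
\]
Therefore $d\le9$ and $0.24<p<0.6$, with $p<1/2$ if $d=9$. In particular $P<4.2$.

On the intervals $[0.24,0.28]$, $[0.28,1/3]$ and $[1/3,0.6]$, the minima of $R_6$ are, respectively,
\[
R_6(0.28)>-0.15,\qquad R_6(1/3)>-0.34,\qquad R_6(1/\sqrt5)>-0.52.
\]
On the same intervals, the increasing function $(1-1/(5u))/(1-u)$ is at least $0.21$, $0.39$ and $0.6$. Hence $R_d(p)+(1-1/P)/q>0$, that is, $q\ell(p)<P-1/P$. We conclude that
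\[
\alpha_1:=\frac{qP}{P+1}<\alpha<q.
\]

Keep $p$ and $d$ fixed and regard $\alpha$ as the variable. Then $\theta_0=(P-1)/(P+p)$ is fixed, $m$ and $\alpha X_0$ increase, and $B$ decreases. At $\alpha=\alpha_1$,
\[
m=\frac{P-1}{P+1},\qquad B=\frac1p,\qquad \alpha X_0=q,\qquad \frac{\alpha+p}{dp}=\frac{1-m}2.
\]
At $\alpha=q$, we have $B=\frac{P(1+p)}{p(2P-q)}>\frac{1+p}{2p}>\frac43$. For the actual $\alpha$, it follows that
\begin{equation}\label{eq:bounds}
\frac43<B<\frac1p,\qquad P-B<3,\qquad \alpha X_0>q,\qquad \frac{\alpha+p}{dp}>\frac{1-m}2.
\end{equation}

\emph{The side $x<p$.} The function $F$ of Case 2 is now concave, and
\[
p\,\theta_0F'(p)=\frac{\alpha+p}{dp}-\frac{1-m}2>0.
\]
So $F\le0$ on $(0,p]$. Also $\alpha\theta_0X_0>q\theta_0>qm$. Thus \eqref{eq:two} holds on $(0,p]$, and the argument of Case 2 applies.

\emph{The side $x>p$.} Write $x=p(1+dv)$ with $v>0$. Since $\rho(x)\le\rho(p)=P-1$, we have $\psi\le P+x=dp(1+v)$ and $\theta\le(P-1)/(P+x)$. The first bound gives
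\[
E_1\ge1+Bv,\qquad E_2\ge q+(B-p)v>0.
\]
With $A=\alpha(P-1)/P<q$, the second bound and \eqref{eq:S} give
\[
(1+v)X^2S\le\frac{A(P+Bx)+(B-1)x(1+x)}{dp}
=q+\big[AB+(B-1)(1+2p)\big]v+(B-1)dp\,v^2.
\]
The constant term is $q$ because equality holds at $x=p$. Subtracting, we obtain
\[
(1+v)(X^2S-E_1E_2)\le\big[B(A+3p-1)-2\big]v+\big[(B-1)(P-B)-3Bq\big]v^2-B(B-p)v^3.
\]
By \eqref{eq:bounds}, the first coefficient is less than $2Bp-2<0$. The second is negative because $0<B-1<Bq$ and $P-B<3$. The third is also negative. Test II applies, and the proof is complete. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:eb}}\label{app:eb}

Let $\Omega$ be the set of interior points at which all partial derivatives of $K_B$ are nonnegative.

\head{The Hessian on $\Omega$.}
On $\Omega$ we have $0\le\sum_jh_{ij}\le\phi(x_i)$. Pad this sum with zeros to have $d$ terms. Jensen's inequality then gives $\sum_jg_{ij}\le dg_\lambda(\phi(x_i)/d)$. Every bracket in \eqref{eq:sos} is thus at least
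\[
\mu=\inf_{x:\,\phi(x)\ge0}\Big\{\psi(x)-(1+\lambda x)_+\,d\,g_\lambda(\phi(x)/d)\Big\}.
\]
The infimum is over a bounded interval $(0,\bar x]$. The expression is continuous, is positive by \eqref{eq:scalar}, and tends to infinity as $x\to0$. So $\mu>0$, and
\begin{equation}\label{eq:dagger}
\nabla^2K_B\preceq-\mu I\quad\text{on }\Omega.
\end{equation}

\head{A path to a stationary point.}
For $\by'\in\Omega$, solve
\[
\dot\bv(\tau)=-\big[\nabla^2K_B(\bv(\tau))\big]^{-1}\nabla K_B(\by'),\qquad \bv(0)=\by'.
\]
Along the solution, $\nabla K_B(\bv(\tau))=(1-\tau)\nabla K_B(\by')$. So for $\tau\le1$ it stays in $\Omega$, with partial derivatives at most $b=\|\nabla K_B(\by')\|$.

Such points $\by$ lie in a compact subset of the interior of $D_B$. Indeed, $\phi(x_i)\ge0$ gives $y_i\le1-\epsilon$ for a constant $\epsilon>0$. If $y_i\le\epsilon/2$, then $\phi(x_i)\le b+d\log(2/\epsilon)$, so $y_i$ is bounded away from zero. Finally, $h_{ij}\le\phi(x_i)$ bounds $z_{ij}$ away from zero.

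The solution therefore exists up to $\tau=1$. Its endpoint $\Pi(\by')$ is stationary and depends continuously on $\by'$. By \eqref{eq:dagger},
\begin{equation}\label{eq:path}
\|\by'-\Pi(\by')\|\le\|\nabla K_B(\by')\|/\mu.
\end{equation}

\head{Uniqueness.}
All entries of the Hessian are nonpositive. So $\Omega$ is closed under lowering coordinates to positive values. It is therefore connected, since any two of its points can be joined through their coordinatewise minimum. Stationary points exist by Lemma~\ref{lem:asc}(iii), are isolated by \eqref{eq:dagger}, and are fixed by $\Pi$. A continuous map from a connected set to a discrete set is constant. Hence there is exactly one stationary point $\by^*$.

\head{Completing the proof of Lemma~\ref{lem:eb}.}
Let $\by\in D_\delta$. If $\partial_iK_B(\by)\ge0$, put $y_i'=y_i$. Otherwise let $y_i'<y_i$ be the value at which $\partial_iK_B$ vanishes when the other coordinates of $\by$ are held fixed. It exists because $\phi(x)\to\infty$ as $x\to0$. Since $\partial_{ii}K_B\le-4$, we have $\|\by-\by'\|\le\|\nabla K_B(\by)\|/4$. Moreover,
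\[
\partial_iK_B(\by')=\big(\partial_iK_B(\by)\big)_++\sum_{j\in\Nb(i)}\log\frac{1-y_i'-y_j'}{1-y_i'-y_j},
\]
and each summand lies between $0$ and $(y_j-y_j')/\delta$. So $\by'\in\Omega$ and $\|\nabla K_B(\by')\|\le(1+d/(4\delta))\|\nabla K_B(\by)\|$. By \eqref{eq:path}, the lemma holds with
\[
C_1=\frac14+\frac1\mu\Big(1+\frac d{4\delta}\Big).
\]
\hfill$\blacksquare$

\end{document}
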